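\documentclass[letterpaper,12pt]{article}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fi}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Aind}{A^{\mathrm{ind}}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\MMSE}{\operatorname{MMSE}}
\newcommand{\SDP}{\operatorname{SDP}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{When Can Edge Dependence Be Ignored\\ in a Thresholded Correlation Network?}
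\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Networks obtained by thresholding correlations between time series are routinely analyzed as though their edges were conditionally independent.
We determine when this is justified for $n$ series of length $T$, each a combination of a fixed number of basis functions with i.i.d.\ bounded coefficients, observed in white Gaussian noise.
Let $p\le 1/2$ be the edge density, assume that $np$ and $T$ are at least $\log^8 n$, and scale the signal so that the network has a signal-to-noise ratio of order one.
We prove that the network and its independent-edge counterpart carry asymptotically the same information per vertex about the coefficients, for every coefficient distribution and every such ratio, if and only if $T\gg np\log(1/p)$.
In that case, outside a countable set of ratios, the two models have the same optimal estimation error, and an estimator that treats the edges as independent attains it.
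For two symmetric communities in the same regime, we obtain the exact recovery threshold and show that a semidefinite program reaches it.
The results include sparse networks with $T\ll n$, whose correlation matrices are singular.
The main tool is a transport map that turns the signal into a perturbation of the noise, with high probability without changing any edge.
\end{abstract}

\section{Introduction}

Many networks in neuroscience, finance and genomics are computed from sequences.
One records a time series at each vertex and joins two vertices when their sample correlation exceeds a threshold \citep{Masuda}.
The result is then analyzed with the stochastic blockmodel \citep{Abbe}, the random dot product graph \citep{Athreya} or another model in which edges are independent given latent positions.
That assumption is false for a correlation network, since all edges at a vertex are computed from one noisy series.

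\citet{Levin} drew attention to the widespread belief that this dependence is harmless.
He showed that correlation networks have natural latent positions, the Fourier coefficients of the underlying signals, and that spectral embedding of the weighted network recovers them when the signal dominates the noise in every series.
This leaves a stronger form of the belief untested.
Does an independent-edge model correctly predict how much can be learned from a correlation network?
Could a method that exploits the dependence do better?

Closeness in distribution gives an answer only for very long series.
With $n$ pure-noise series of length $T$ and edge density $p$, counting signed triangles distinguishes the network from an independent-edge graph whenever $T\ll (np\log(1/p))^3$ \citep{BDER,LMSY}.
Moreover, when $T<n$ the correlation matrix is singular, and its entries satisfy many exact algebraic relations.

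We answer both questions for signals with i.i.d.\ bounded coefficients in white Gaussian noise, when $np$ and $T$ are at least $\log^8n$ and the network has a signal-to-noise ratio of order one.
Theorem~\ref{thm:main} shows that the independent-edge model predicts the mutual information correctly, to leading order, as soon as
\begin{equation}\label{eq:threshold}
T\gg np\log(1/p).
\end{equation}
Outside a countable set of signal-to-noise ratios it also predicts the optimal estimation error, and modeling the dependence gains nothing asymptotically.
Theorem~\ref{thm:converse} shows that condition~\eqref{eq:threshold} is necessary, including its logarithmic factor.
Thus the series length should be compared with the average degree.
For example, series of length $\log^{10}n$ suffice for a network of average degree $\log^8n$.

{\bf Notation.}
We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm.
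The standard normal density and distribution function are $\phi$ and $\Phi$.
Mutual information is $I(\cdot\,;\cdot)$ and relative entropy is $\KL(\cdot\|\cdot)$.
The point of $[-M,M]$ nearest to $r$ is $[r]_M$.
Limits are taken as $n\to\infty$, and inequalities are asserted for large $n$.
The positive constants $c$ and $C$ may depend on any quantity held fixed as $n$ grows.

\section{Model Setup and Main Results}

Fix a dimension $d$ and a distribution $\pi$ on the unit ball of $\R^d$.
The latent positions $X_1,\dots,X_n$ are i.i.d.\ from $\pi$ and form the rows of $X\in\R^{n\times d}$.
Let $F\in\R^{T\times d}$ have orthonormal columns that are orthogonal to the constant vector, such as $d$ real Fourier basis elements.
The series at vertex $i$ is
\[
Z_i=\sqrt{\gamma T}\,FX_i+N_i\in\R^T,
\]
where the $N_i$ are independent standard Gaussian vectors, independent of $X$.
Its ratio of signal power to noise power is $\gamma\|X_i\|^2$.
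Let $R_{ij}$ be the Pearson correlation of $Z_i$ and $Z_j$, which is unchanged if each series is given its own mean and positive scale.
For a threshold $t\ge0$, we observe the graph
\[
A_{ij}=\mathbf 1\{\sqrt T\,R_{ij}>t\},\qquad i\ne j .
\]
Its \emph{independent-edge counterpart} $\Aind$ has the same edge probabilities $\Pr[A_{ij}=1\mid X_i,X_j]$, but its edges are independent given $X$.

The quantities $T$, $t$ and $\gamma$ depend on $n$. Define
\[
p=1-\Phi(t),\qquad \sigma^2=p(1-p),\qquad \Fi=\frac{\phi(t)^2}{\sigma^2},\qquad
\lambda_n=n\Fi\gamma^2T,\qquad \alpha_n=\frac{T}{n\Fi}.
\]
Here $p\le1/2$ is the asymptotic edge density, and $\Fi\asymp p\log(1/p)$ is the Fisher information that a thresholded normal variable carries about its mean.
The number $\lambda_n$ is the signal-to-noise ratio of the network.
Condition~\eqref{eq:threshold} says that $\alpha_n\to\infty$.

\begin{assumption}\label{as:main}
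We have $\min\{np,T\}\ge\log^8n$ and $\lambda_n\to\lambda\in(0,\infty)$.
\end{assumption}

Since the graph determines $X$ at best up to rotation, we measure the optimal estimation error by
\[
\MMSE(A)=n^{-2}\,\E\big\|XX^\top-\E[XX^\top\mid A]\big\|_F^2 .
\]

\subsection{A sharp threshold for ignoring edge dependence}

Let $\hat A_{ij}=(A_{ij}-p)/\sigma$ and $\mu_{ij}(x)=\sqrt{\lambda/n}\,\ip{x_i}{x_j}$ for $i\neq j$, with zero diagonals.
An analyst who treats the entries of $\hat A$ as independent, with mean $\mu(X)$ and unit variance, is led to the least-squares posterior
\[
Q_{\hat A}(dx)\propto\exp\Big\{-\frac12\sum_{j<i}\big(\hat A_{ij}-\mu_{ij}(x)\big)^2\Big\}\,\pi^n(dx).
\]
Our limits are expressed through $q_0=\E\ip{X_1}{X_2}^2$ and
\[
\cF(\lambda)=\sup_{S\succeq0}\Big\{\E\log\int e^{\sqrt\lambda\,\zeta^\top S^{1/2}x+\lambda X_1^\top Sx-\frac\lambda2x^\top Sx}\,\pi(dx)-\frac\lambda4\|S\|_F^2\Big\},
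\]
where $S$ is $d\times d$ and $\zeta$ is a standard Gaussian vector independent of $X_1$.
This is the limiting free energy of the spiked Wigner model \citep{LM}.
It is convex, hence differentiable at all but countably many $\lambda$.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:main} holds and $\alpha_n\to\infty$.
\begin{enumerate}
\item[(a)] Both $n^{-1}I(X;A)$ and $n^{-1}I(X;\Aind)$ converge to $\lambda q_0/4-\cF(\lambda)$.
\item[(b)] The true posterior $P_{X|A}$ satisfies $\E\KL(P_{X|A}\|Q_{\hat A})=o(n)$.
\item[(c)] If $\cF$ is differentiable at $\lambda$, then both $\MMSE(A)$ and $\MMSE(\Aind)$ converge to $q_0-4\cF'(\lambda)$, and the least-squares posterior mean is asymptotically optimal:
\[
n^{-2}\,\E\Big\|\int xx^\top Q_{\hat A}(dx)-\E[XX^\top\mid A]\Big\|_F^2\to0 .
\]
\end{enumerate}
\end{theorem}

When $\alpha_n$ stays bounded, the independent-edge predictions fail even for two symmetric communities, that is, for $d=1$ and $\pi$ uniform on $\{-1,1\}$.

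\begin{theorem}\label{thm:converse}
Consider two symmetric communities under Assumption~\ref{as:main}, with $\alpha_n\to\alpha\in[0,\infty)$ and $\lambda>\max\{12,4\alpha\}$. Then
\[
\limsup\frac{I(X;A)}n<\lim\frac{I(X;\Aind)}n
\quad\text{and}\quad
\liminf\MMSE(A)>\lim\MMSE(\Aind).
\]
\end{theorem}

Theorem~\ref{thm:converse} also applies along subsequences.
Hence, given $\min\{np,T\}\ge\log^8n$, we have $I(X;A)=I(X;\Aind)+o(n)$ for every $\pi$ and every $\lambda\in(0,\infty)$ if and only if~\eqref{eq:threshold} holds.
The reason for the failure is simple.
The series $Z_i$ measures $X_i$ only once, at signal-to-noise ratio $\gamma T=\sqrt{\lambda_n\alpha_n}$, while the independent-edge model counts every edge as a new measurement.
Theorem~\ref{thm:main} says that there is no other obstruction.

\subsection{Recovering two communities}

\begin{corollary}\label{cor:two}
Consider two symmetric communities under Assumption~\ref{as:main}, with $\alpha_n\to\infty$.
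Then $\MMSE(A)\to1-q_*^2$, where $q_*$ is the largest solution of $q=\E\tanh^2(\lambda q+\sqrt{\lambda q}\,\zeta)$.
\begin{enumerate}
\item[(a)] If $\lambda\le1$, every estimator $\hat x(A)\in\{-1,1\}^n$ has $n^{-2}\E\ip{\hat x}{X}^2\to0$.
\item[(b)] If $\lambda>1$, let $\hat\Gamma$ maximize $\tr(\hat A\Gamma)$ over all $n\times n$ correlation matrices $\Gamma$, and let $\hat x$ be the sign vector of a draw from $N(0,\hat\Gamma)$. Then $\liminf n^{-2}\E\ip{\hat x}{X}^2>0$.
\end{enumerate}
\end{corollary}

In this regime, then, the recovery threshold is exactly $nT\gamma^2\phi(t)^2=p(1-p)$.
This gives the price of sparsifying a correlation network: $\Fi$ equals $2/\pi$ at density $1/2$, about $0.22$ at density $0.05$ and about $0.07$ at density $0.01$.
All three results are proved in Appendix~\ref{apx:main}.

The closest earlier work is that of \citet{LS} on the Gaussian mixture block model, which thresholds inner products of Gaussian mixture samples where we threshold correlations.
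In our notation, they analyze spectral methods, up to polylogarithmic factors, mainly for $T\ll np$.
They suggest $np\log(1/p)$ as the dimension beyond which the full feature vectors cannot be recovered spectrally.
They also anticipate that for $T\gg np$ the clustering threshold is the same as, or similar to, that of the blockmodel, and they leave lower bounds for the graph open.
Corollary~\ref{cor:two} proves this prediction for the correlation version of their model under~\eqref{eq:threshold}, with the exact constant.
\citet{FZ} study spectral concentration and exact recovery in the inner product model.
Recent work on random geometric graphs \citep{Du1,Du2,HMS} concerns the much larger dimension at which dependence becomes undetectable.

For independent edges, the reduction to a spiked Wigner model is due to \citet{DAM} and \citet{KXZ}, and the statements about $\Aind$ in Theorem~\ref{thm:main} are of this known type.
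\citet{MW} give a related reduction for unthresholded data with $T\gg n$.
The consistency theorem of \citet{Levin} allows subgaussian noise with temporal dependence, which we do not, but it requires $\gamma\gg\log T$ and $n=O(T)$.
Here $\gamma\to0$, and $T$ may be far smaller than $n$.

The difficulty in Theorem~\ref{thm:main} is that the likelihood of $A$ does not factor, so the proof must rule out every use of the dependence without computing it.
There are two parts.
Appendix~\ref{apx:gauss} shows that the least-squares partition function behaves as if the edges were Gaussian.
It derives universality from a central limit theorem for projections, an idea from \citet{HL} and \citet{MSa}; its martingale over spherical caps is related to one in \citet{LMSY}.
Appendix~\ref{apx:transport} is the main step.
It moves the noise vectors, one at a time, so that they produce the observed graph with no signal present.
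To leading order, the cost in relative entropy is the one that independent edges would incur.

\section{Discussion and Conclusion}

For thresholded correlations in white Gaussian noise, under Assumption~\ref{as:main}, the scale $T\asymp np\log(1/p)$ decides whether an independent-edge model describes the information about the latent positions correctly.
Above this scale, the dependence can be ignored for estimation, although in pure noise it remains detectable up to the cube of the same scale.

Several questions remain.
Our conclusions concern information and error averaged over vertices, and they do not justify independent-edge calibration of tests.
We have not shown that the adjacency spectral embedding itself reaches the threshold in Corollary~\ref{cor:two}, nor computed the limits when $\alpha_n$ has a finite positive limit.
The exponent in $\log^8n$ was chosen for convenience.
Finally, the proof relies on rotational invariance, and it would be useful to know what replaces $T$ in~\eqref{eq:threshold} when the noise is autocorrelated.

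\appendix

\section{Reduction to a Spherical Graph}\label{apx:sphere}

Assumption~\ref{as:main} is in force throughout the appendices. Write
\[
L=\log n,\quad D=np,\quad s=1+t,\quad m=T-1-d,\quad a=\sqrt{\gamma T},\quad t_0=t\sqrt{m/T}.
\]
Mills' ratio gives $\phi(t)\asymp sp$, $\Fi\asymp s^2p$ and $s\le C\sqrt L$.
Thus $Ds^2/m\asymp1/\alpha_n$. Also $a^4=\lambda_n\alpha_n$.

If $u$ is uniform on $S^{m-1}$ and $w$ is a unit vector, then $\sqrt m\ip uw$ has density $\phi_m(r)\propto(1-r^2/m)_+^{(m-3)/2}$.
Expanding the logarithm gives, for all $r$,
\begin{equation}\label{eq:density}
\phi_m(r)\le(1+C/m)\phi(r),\qquad|\phi_m(r)-\phi(r)|\le C(1+r^4)\phi(r)/m .
\end{equation}
Let $P_m(r)=\int_r^\infty\phi_m$ and $p_0=P_m(t_0)$. It follows that, uniformly over $|\theta|\le1/L$,
\begin{equation}\label{eq:tail}
|p_0-p|\le CpL^2/m,\qquad P_m(t_0-\theta)-p_0=(1+o(1))\,\phi(t)\theta=o(p).
\end{equation}

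Split the centered series $Z_i$ into its coordinates $y_i=aX_i+\zeta_i\in\R^d$ along $F$, where $\zeta_i$ is standard Gaussian, and its component in the remaining $m$ dimensions.
Write the latter as $\rho_iu_i$, with $\rho_i\sim\chi_m$ and $u_i$ uniform on $S^{m-1}$.
Put $z_i=\sqrt m\,y_i/\rho_i$, and let $\cB$ be the collection of all $X_i,\zeta_i,\rho_i$.
The $u_i$ are i.i.d.\ and independent of $\cB$, and
\[
R_{ij}=\frac{\ip{u_i}{u_j}+\ip{z_i}{z_j}/m}{\sqrt{(1+\|z_i\|^2/m)(1+\|z_j\|^2/m)}} .
\]
Hence
\begin{equation}\label{eq:sphere}
A_{ij}=\mathbf 1\{\sqrt m\ip{u_i}{u_j}>t_0-\theta_{ij}\},\qquad
\theta_{ij}=\frac{\ip{z_i}{z_j}}{\sqrt m}+O\Big(\frac{t(\|z_i\|^2+\|z_j\|^2)}m\Big),
\end{equation}
where $\theta_{ij}$ is a function of $z_i$ and $z_j$.
Let $p_{ij}=P_m(t_0-\theta_{ij})$ and $\xi_{ij}=(A_{ij}-p_{ij})/\sigma$.

From now on, except in the proof of Theorem~\ref{thm:converse}, we assume $\alpha_n\to\infty$.
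Then $a\to\infty$ and $m/D\to\infty$.

\begin{lemma}\label{lem:reduce}
After changing the $z_i$ on a $\cB$-measurable event of probability $O(n^{-10})$ given $X$, the following hold surely:
\begin{gather}
\max_{j<i}|\theta_{ij}|\le CL/\sqrt D,\qquad \sum_{j<i}\big(\sqrt{\Fi}\,\theta_{ij}-\mu_{ij}(X)\big)^2=o(n),\label{eq:theta}\\
\hat A=\mu(X)+e+\xi\quad\text{with}\quad\|e\|_F^2=o(n).\label{eq:decomp}
\end{gather}
The standardized version of $\Aind$ also has the form~\eqref{eq:decomp}, with entries $\xi_{ij}$ that, given $X$, are independent, centered, of variance $1+o(1)$ and bounded by $1/\sigma$.
\end{lemma}
\begin{proof}
With probability $1-O(n^{-10})$ we have $\max_i\|\zeta_i\|\le C\sqrt L$, $\sum_i\|\zeta_i\|^2\le2dn$ and $\max_i|\rho_i-\sqrt m|\le C\sqrt L$.
If this fails, set $z_i=aX_i$ for all $i$.
In either case $\max_i\|z_i/a\|^2\le CL$ and $\sum_i\|z_i/a-X_i\|^2=o(n)$.
Since $\sqrt{\Fi}\,a^2/\sqrt m=(1+o(1))\sqrt{\lambda/n}$ and $tL/\sqrt m\to0$, Equation~\eqref{eq:sphere} gives~\eqref{eq:theta}.
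By~\eqref{eq:tail},
\[
(p_0-p)/\sigma=o(n^{-1/2}),\qquad (p_{ij}-p_0)/\sigma=(1+o(1))\sqrt{\Fi}\,\theta_{ij},
\]
which gives~\eqref{eq:decomp}.
The edge probabilities of $\Aind$ are $\E[p_{ij}\mid X]+O(n^{-10})$, so the last claim follows from Jensen's inequality.
\end{proof}

By Fano's inequality, two random graphs that agree with probability $1-O(n^{-3})$ have the same mutual information with $X$ up to $O(1)$.
Expectations of functions bounded by $Cn^2$ agree up to $o(1)$.
We may therefore compute these quantities in the modified model of Lemma~\ref{lem:reduce}, and we do so without further comment.

\section{Comparing Partition Functions}\label{apx:gauss}

The first lemma is a central limit theorem for the edges at one vertex, with all other vertices held fixed.
It is uniform in the coefficients, so these may depend on the other vertices.
In this section $G$ denotes a vector or array of independent standard normal variables.

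\begin{lemma}\label{lem:clt}
Fix $k$, $\Lambda$, $\varepsilon>0$ and a Lipschitz function $h:\R^k\to\R$.
Let $N\le n$ and $|\theta_1|,\dots,|\theta_N|\le1/L$.
For i.i.d.\ uniform $u,u_1,\dots,u_N\in S^{m-1}$, put
\[
\xi_j=\frac{\mathbf 1\{\sqrt m\ip u{u_j}>t_0-\theta_j\}-P_m(t_0-\theta_j)}\sigma,\qquad
\Delta(u_1,\dots,u_N)=\sup_B\big|\E_uh(B\xi)-\E h(BG)\big|,
\]
where $B$ ranges over the $k\times N$ matrices with entries bounded by $\Lambda/\sqrt n$.
Then $\Pr[\Delta>\varepsilon]\le e^{-c\alpha_nn}$, uniformly in $N$ and the $\theta_j$.
\end{lemma}
\begin{proof}
Fix $B$ and let $H_B=\E_uh(B\xi)$.
Given $u$, the $\xi_j$ are independent and centered with variances $1+o(1)$, and $|B_{lj}\xi_j|\le C/\sqrt D$.
The Lindeberg theorem gives $\E H_B=\E h(BG)+o(1)$, uniformly in $B$.

Now move $u_j$ at unit speed along a great circle $w(\cdot)$.
By Rice's formula, the expected number of changes of $\xi_j$ per unit length is
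\[
\phi_m(t_0-\theta_j)\,\E\big[\sqrt m\,|\ip u{w'}|\ \big|\ \sqrt m\ip uw=t_0-\theta_j\big]\le C\phi(t).
\]
Each change alters $h(B\xi)$ by at most $C/(\sigma\sqrt n)$.
Thus $H_B$ is $C\sqrt{\Fi/n}$-Lipschitz in each $u_j$.
By concentration on the sphere, the increments of its Doob martingale are conditionally subgaussian with variance proxy $C\Fi/(nm)$. For fixed $\varepsilon'>0$, therefore,
\begin{equation}\label{eq:conc}
\Pr[|H_B-\E H_B|>\varepsilon']\le2e^{-cm/\Fi}\le2e^{-c'\alpha_nn}.
\end{equation}

Finally, round the entries of an arbitrary $B$, independently and without bias, to adjacent multiples of $\varepsilon'/\sqrt n$. Call the result $B'$.
For any $u_1,\dots,u_N$,
\[
\E_{B'}\E_u\|(B-B')\xi\|^2\le\frac{k\varepsilon'^2}n\sum_j\E_u\xi_j^2\le2k\varepsilon'^2,
\]
and the same holds with $G$ in place of $\xi$.
So $\Delta$ exceeds the corresponding maximum over the grid by at most $C\varepsilon'$.
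The grid has at most $(C/\varepsilon')^{kn}$ points.
Since $\alpha_n\to\infty$, a union bound in~\eqref{eq:conc}, with $\varepsilon'$ a small multiple of $\varepsilon$, completes the proof.
\end{proof}

For the next two lemmas, condition on $\cB$. All bounds are uniform in its value.
Fix $k$ and $\Lambda$, let $\mathcal W=\{w\in(\R^k)^n:\max_i\|w_i\|\le\Lambda\}$, and put
\[
S_i(w;\xi)=n^{-1/2}\sum_{j:\,j<i}\xi_{ij}\ip{w_i}{w_j}.
\]

\begin{lemma}\label{lem:clip}
For fixed $M\ge1$, with $C$ independent of $M$,
\[
\E\sup_{w\in\mathcal W}\sum_i\big(|S_i(w;\xi)|-M\big)_+\le\big(CM^{-1/3}+o(1)\big)n .
\]
The same holds for $G$ and for the array $\xi$ of $\Aind$.
\end{lemma}
\begin{proof}
For fixed $\delta\in(0,1]$, let $V_\delta$ be the supremum of $n^{-1/2}\sum_{j<i}\xi_{ij}v_iv'_j$ over $v,v'\in[-1,1]^n$ with $\|v\|^2\le\delta n$. We claim that
\begin{equation}\label{eq:V}
(\E V_\delta^2)^{1/2}\le(C\sqrt\delta+o(1))n .
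\end{equation}
The decoupling inequality \citep[Theorem 3.1.1]{dlPG} bounds the second moment of a norm of $\sum_{i\ne j}h_{ij}(u_i,u_j)$ by a universal multiple of that of $\sum_{i\ne j}h_{ij}(u_i,u_j')$, where $(u_j')$ is an independent copy of $(u_j)$.
So we may compute $\xi_{ij}$ from $u_i$ and $u_j'$.
Then $V_\delta=\sup_v\sum_j|\Sigma_j(v)|$, where the functions $\Sigma_j(v)=n^{-1/2}\sum_{i:\,i>j}\xi_{ij}v_i$ are independent given $(u_i)$.

Lemma~\ref{lem:clt} with $h=|\cdot|$ bounds the conditional mean of $|\Sigma_j(v)|$ by $\sqrt\delta+\Delta_j$, for all $v$ at once.
Since $\Delta_j\le C\sqrt n$ always, that lemma gives $\E\Delta_j^2=o(1)$.
By symmetrization and contraction \citep[Lemma 6.3 and Theorem 4.12]{LT}, the supremum of the centered sum has $L^2$ norm at most a constant times that of $\sup_v|\sum_j\epsilon_j\Sigma_j(v)|$, where the $\epsilon_j$ are random signs.
By Cauchy--Schwarz, the last norm is at most $(\delta\sum_{j<i}\E\xi_{ij}^2)^{1/2}\le\sqrt\delta\,n$.
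This proves~\eqref{eq:V}.
For arrays with independent entries, no decoupling is needed and the means are bounded by the standard deviations.

Given $w$, let $H=\{i:|S_i|>M\}$.
If $|H|\le\delta n$, then $\sum_{i\in H}|S_i|\le k\Lambda^2V_\delta$.
Otherwise $M\delta n\le\sum_{i\in H}|S_i|\le k\Lambda^2V_1$.
In both cases the sum is at most $CV_\delta+CV_1^2/(M\delta n)$.
Take $\delta=M^{-2/3}$.
\end{proof}

\begin{lemma}\label{lem:free}
Uniformly over finite nonzero measures $\nu$ on $\mathcal W$, which may depend on $\cB$,
\[
\E\log\int e^{\sum_iS_i(w;\xi)}\nu(dw)=\E\log\int e^{\sum_iS_i(w;G)}\nu(dw)+o(n).
\]
The same holds for $-\xi$, and for the array $\xi$ of $\Aind$ given $X$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:clip}, it suffices to prove this with $[S_i]_M$ in place of $S_i$, for each fixed $M$.
Replace the rows $(\xi_{ij})_{j<i}$ by Gaussian rows in the order $i=n,n-1,\dots,2$.
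Replacing row $i$ changes the expectation by the difference between
\[
\E\log\int e^{[S_i(w;\xi)]_M}\nu_i(dw)\quad\text{and}\quad\E\log\int e^{[S_i(w;G)]_M}\nu_i(dw).
\]
Here $\nu_i$ is a probability measure determined by $u_1,\dots,u_{i-1}$ and the Gaussian rows after row $i$.
In particular, it is independent of $u_i$.

Approximate the logarithm within $\varepsilon$ on $[e^{-M},e^M]$ by a polynomial.
The $l$-th power of the first integral is an average, under $\nu_i^{\otimes l}$, of $h_l(B\xi_{i\cdot})$, where $h_l(r)=\exp\sum_{b\le l}[r_b]_M$ is bounded and Lipschitz and $B$ has entries bounded by $\Lambda^2/\sqrt n$.
Lemma~\ref{lem:clt} shows that the difference is at most $2\varepsilon+o(1)$, uniformly in $i$ and $\nu$.
Sum over $i$ and let $\varepsilon\to0$.
The sign of $\xi$ plays no role.
For $\Aind$, the Lindeberg theorem replaces Lemma~\ref{lem:clt}.
\end{proof}

\section{Moving the Signal into the Noise}\label{apx:transport}

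Here we construct unit vectors $\tilde u_i$ that produce the graph~\eqref{eq:sphere} with every $\theta_{ij}$ set to zero.
Fix $\eta\in(0,1/4)$.
The displacements are shaped by the solution of Stein's equation for a half-line and by a truncation of it:
\[
\psi_0(r)=\frac{\phi(t)}{\phi(r)}\min\Big\{\frac{\Phi(r)}{1-p},\frac{1-\Phi(r)}p\Big\},\qquad
\psi=\min\Big\{1,\frac{(\psi_0-\eta)_+}{1-2\eta}\Big\}.
\]

\begin{lemma}\label{lem:psi}
The functions $\psi_0$ and $\psi$ take values in $[0,1]$ and are $Cs$-Lipschitz.
We have $\psi(r)=1$ for $|r-t|\le c/s$, and $\psi_0(r)>\eta/2$ implies $|r|\le Cs$.
If $W$ has density $\phi_m$, then
\[
\Pr[\psi_0(W)>\eta/2]\le Cp,\qquad \E\big[\psi(W)^2+\psi'(W)^2\big]\le\frac{1+o(1)}{(1-2\eta)^2}\,\Fi .
\]
\end{lemma}
\begin{proof}
By monotonicity of Mills' ratio, $\psi_0$ increases to $\psi_0(t)=1$ and then decreases. Differentiating,
\[
r\psi_0(r)-\psi_0'(r)=\phi(t)\,(\mathbf 1\{r>t\}-p)/\sigma^2 .
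\]
Mills' inequality gives $|r|\psi_0(r)\le Cs$, and hence $|\psi_0'|\le Cs$.
This proves the pointwise claims.
Gaussian integration by parts gives
\[
\int(\psi_0^2+\psi_0'^2)\phi=\int(r\psi_0-\psi_0')^2\phi=\Fi,
\]
which with~\eqref{eq:density} proves the last claim.
The probability bound follows from Markov's inequality once $\int\psi_0^2\phi\le Cp$.
The range $r>t$ contributes at most $p$ to this integral, and $r<0$ at most $C\phi(t)^2\le Cp$.
On $[0,t]$ the integrand is at most $4\phi(t)e^{-t(t-r)/2}$, whose integral is at most $C\phi(t)/s\le Cp$.
\end{proof}

Let $u_1,\dots,u_N$ be unit vectors, with $N<n$, and let $U_K$ be the matrix with rows $u_j$, $j\in K$.
For $g\in\R^m$, put
\[
W_j(g)=\sqrt m\,\ip g{u_j}/\|g\|,\qquad J(g)=\{j:\psi_0(W_j(g))>\eta\},\qquad k_0=\lceil L^5\rceil .
\]
Note that $\psi(W_j)=0$ for $j\notin J(g)$.
Call $K$ \emph{admissible} for $g$ if $|K\setminus J(g)|\le4k_0$.
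For a large constant $C_0$, let $\Omega_0$ be the set of $g$ such that $|J(g)|\le C_0D$ and $\|U_KU_K^\top-\Id\|\le C_0\alpha_n^{-1/2}$ for all admissible $K$.
Call $(u_1,\dots,u_N)$ \emph{regular} if $\Omega_0$ has standard Gaussian measure at least $1-n^{-5}$.
Regularity says that the constraints close to being active are nearly orthogonal, even if $N$ is far larger than $m$.

\begin{lemma}\label{lem:regular}
Independent uniform vectors $u_1,\dots,u_N$ are regular with probability $1-O(n^{-5})$.
\end{lemma}
\begin{proof}
Fix $g\neq0$. The $W_j$ are i.i.d., so with probability $1-O(n^{-10})$ we have $|J|\le CD$ and $\max_j|W_j|\le C\sqrt L$.
Given the $W_j$,
\[
u_j=\frac{W_j}{\sqrt m}\frac g{\|g\|}+\sqrt{1-W_j^2/m}\;\omega_j,
\]
where the $\omega_j$ are i.i.d.\ uniform unit vectors orthogonal to $g$.
For admissible $K$, Lemma~\ref{lem:psi} gives $\sum_{j\in K}W_j^2/m\le C(Ds^2+k_0L)/m\le C/\alpha_n$.
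For $k+x\le m$, the Gram matrix of $k$ given vectors $\omega_j$ is within $C\sqrt{(k+x)/m}$ of the identity with probability at least $1-2e^{-x}$ \citep[Theorem 5.58]{Ver}.
Take $x=Ck_0L\le D$ and a union bound over the at most $n^{4k_0}$ maximal admissible sets.
This shows that $\Pr[g\notin\Omega_0]=O(n^{-10})$.
Fubini's theorem and Markov's inequality complete the proof.
\end{proof}

The next lemma moves one vertex, given that the earlier ones have already been moved.

\begin{lemma}\label{lem:one}
Let $u_1,\dots,u_N$ be regular, let $\tilde u_j=u_j+\delta_j$ be unit vectors, and let $\theta\in\R^N$. Suppose that
\begin{equation}\label{eq:invariant}
\max_j|\theta_j|\le\frac{CL}{\sqrt D},\qquad\max_j\|\delta_j\|\le\frac{8L^{3/2}}{\sqrt m},\qquad\Fi\sum_j\|\delta_j\|^2\le\alpha_n^{-1/2}.
\end{equation}
Put $f_j(g)=\ip g{u_j}-(t_0-\theta_j)\|g\|/\sqrt m$ and $\tilde f_j(g)=\ip g{\tilde u_j}-t_0\|g\|/\sqrt m$.
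There is a map $v:\R^m\to\R^m$ with $\|v\|\le2L^{3/2}$ such that, for standard Gaussian $g$ and $\tilde g=g+v(g)$:
\begin{enumerate}
\item[(i)] with probability at least $1-2n^{-5}$, we have $\|g\|\ge\sqrt m/2$, and $\tilde f_j(\tilde g)$ has the sign of $f_j(g)$ for every $j$;
\item[(ii)] both $\frac12\E\|v(g)\|^2$ and $\KL(P_{\tilde g}\|P_g)$ are at most $\dfrac{1+o(1)}{2(1-2\eta)^2}\,\Fi\|\theta\|^2+o(1)$.
\end{enumerate}
The $o(1)$ terms are uniform over all such $u_j$, $\tilde u_j$ and $\theta$.
\end{lemma}
\begin{proof}
Write $\kappa=1/L$, $\psi_j=\psi(W_j)$, $E=(\ip{\tilde u_j}{\tilde u_l})_{j,l}-\Id$ and
\[
b_j=f_j(g)-\tilde f_j(g)=\theta_j\|g\|/\sqrt m-\ip g{\delta_j}.
\]
Let $\psi b$ and $\psi'b$ be the vectors with entries $\psi(W_j)b_j$ and $\psi'(W_j)b_j$.

\emph{Step 1: a good set.}
Let $J^+(g)=\{j:\psi_0(W_j(g))>\eta/2\}$.
By Lemma~\ref{lem:psi} and Markov's inequality, at least half of all unit vectors $w$ satisfy
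\[
\sum_{j\in J^+(w)}\|\delta_j\|^2\le Cp\sum_j\|\delta_j\|^2=o(1).
\]
By concentration on the sphere, with probability $1-O(n^{-10})$ the vector $g/\|g\|$ lies within $C\sqrt{L/m}$ of such a $w$.
Each $j\in J(g)\setminus J^+(w)$ has $|W_j(g)-W_j(w)|\ge c/s\ge\kappa$.
Regularity implies $\|U_K\|^2\le2$ whenever $|K|\le k_0$.
So there are fewer than $k_0$ such indices, since otherwise $k_0\kappa^2\le CL$.
Also $k_0\max_j\|\delta_j\|^2\le CL^8/m=o(1)$.
Hence $\sum_{j\in K}\|\delta_j\|^2=o(1)$ for all admissible $K$.

Intersect this event with $\Omega_0$ and with the events $|\|g\|-\sqrt m|\le C\sqrt L$ and $|\ip g{\delta_j}|\le C\sqrt L\|\delta_j\|$ for all $j$.
We obtain a set $\Omega$ of measure at least $1-2n^{-5}$ and a deterministic $\epsilon=o(1)$ such that, for $g\in\Omega$ and admissible $K$,
\begin{equation}\label{eq:good}
\|E_{KK}\|\le\epsilon,\qquad\sum_{j\in K}\|\delta_j\|^2\le\epsilon^2,\qquad s\sqrt{|K|/m}\le\epsilon .
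\end{equation}
On $\Omega$ we also have $\max_j|b_j|\le CL^2/\sqrt D\le\kappa/2$ and $\|\psi b\|\le CL$.

\emph{Step 2: a displacement that preserves every sign.}
Fix $g\in\Omega$. For $\beta\in\R^N$ put $v_\beta=\sum_j\beta_j\tilde u_j$, and define
\begin{align}
r_j(\beta)&=f_j(g)-\tilde f_j(g+v_\beta)+\beta_j\notag\\
&=-\ip g{\delta_j}-(E\beta)_j+\frac{t_0\|g+v_\beta\|-(t_0-\theta_j)\|g\|}{\sqrt m},\label{eq:r}\\
\Gamma_j(\beta)&=r_j(\beta)-(1-\psi_j)[r_j(\beta)]_\kappa .\notag
\end{align}
As a function of $r_j$, the quantity $\Gamma_j$ is $1$-Lipschitz and equals $\psi_jr_j$ on $[-\kappa,\kappa]$.
In particular $r(0)=b$ and $\Gamma(0)=\psi b$.
If $\beta$ and $\bar\beta$ are supported in an admissible $K$, then~\eqref{eq:good} gives
\begin{equation}\label{eq:contract}
\|(r(\beta)-r(\bar\beta))_K\|\le3\epsilon\|\beta-\bar\beta\| .
\end{equation}

Let $\mathcal C$ be the closed set of $\beta$ with $\|\beta\|\le L^{3/2}$ and at most $k_0$ nonzero entries outside $J(g)$.
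For $\beta\in\mathcal C$, fewer than $k_0$ indices have $|r_j(\beta)|>\kappa$.
Otherwise we could include $k_0$ of them in $K$, and~\eqref{eq:contract} with $\bar\beta=0$ would give $\sqrt{k_0}\,\kappa/2\le3\epsilon L^{3/2}$, which is false.
Thus $\Gamma(\beta)$ has fewer than $k_0$ nonzero entries outside $J(g)$.

For $\beta,\bar\beta\in\mathcal C$, the supports of $\beta$, $\bar\beta$, $\Gamma(\beta)$ and $\Gamma(\bar\beta)$ therefore lie in a single admissible set, and $\|\Gamma(\beta)-\Gamma(\bar\beta)\|\le3\epsilon\|\beta-\bar\beta\|$.
Since $\|\Gamma(0)\|\le CL$, the map $\Gamma$ is a contraction of $\mathcal C$ into itself.
Let $\beta=\beta(g)$ be its fixed point, and write $r=r(\beta)$ and $v(g)=v_\beta$. Then
\begin{equation}\label{eq:size}
\|v(g)\|\le(1+\epsilon)\|\beta\|\le(1+o(1))\|\psi b\| .
\end{equation}
The fixed point equation reads
\[
\tilde f_j(g+v(g))=f_j(g)-(1-\psi_j)[r_j]_\kappa .
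\]
If $\psi_j=1$, the last term vanishes.
If $\psi_j<1$, then $|W_j-t|>c/s$, so $|f_j(g)|\ge c/(4s)>\kappa$.
In both cases the sign is preserved, which proves (i).

\emph{Step 3: the displacement is $o(1)$-Lipschitz.}
Let $g,\bar g\in\Omega$, and use bars for the quantities attached to $\bar g$. Put
\[
K=J(g)\cup\{j:|r_j|>\kappa\text{ or }|\bar r_j|>\kappa\},\qquad \bar K=J(\bar g)\setminus K .
\]
These sets are admissible for $g$ and $\bar g$, respectively, and $\beta-\bar\beta$ is supported on their union.
On $\bar K$ we have $\psi_j=0$ and $|r_j|,|\bar r_j|\le\kappa$, so $|\beta_j-\bar\beta_j|\le\kappa|\psi_j-\bar\psi_j|$.
On $K$ the same bound holds with the extra term $|r_j-\bar r_j|$.
Since $\|U_{K\cup\bar K}\|\le2$,
\[
\Big(\sum_j(\psi_j-\bar\psi_j)^2\Big)^{1/2}\le Cs\|g-\bar g\| .
\]
By~\eqref{eq:good} for both points, $\|E_{K\bar K}\|\le2$ and $\|v(g)-v(\bar g)\|\le2\|\beta-\bar\beta\|$. Hence~\eqref{eq:r} gives
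\[
\|(r-\bar r)_K\|\le C\epsilon\big(\|g-\bar g\|+\|\beta-\bar\beta\|\big)+2\|(\beta-\bar\beta)_{\bar K}\| .
\]
Combining these bounds, $\|\beta-\bar\beta\|\le C(\kappa s+\epsilon)\|g-\bar g\|$.
As $\kappa s\to0$, both $\beta$ and $v$ are $o(1)$-Lipschitz on $\Omega$.

Extend $v$ to $\R^m$ with the same Lipschitz constant by Kirszbraun's theorem.
We use the explicit extension of \citet{ALM}, so that no measurable selection is needed.
Then project onto the ball of radius $2L^{3/2}$ in the span of the $\tilde u_j$.
This leaves $v$ unchanged on $\Omega$ and ensures $\|\nabla v\|_F^2\le n$ almost everywhere.

\emph{Step 4: the cost in relative entropy.}
The map $g\mapsto g+v(g)$ is a bi-Lipschitz bijection.
A change of variables and the identity $\E\ip g{v(g)}=\E\tr\nabla v$ give
\begin{align}
\KL(P_{\tilde g}\|P_g)&=\E\big[\tfrac12\|v\|^2+\tr\nabla v-\log\det(\Id+\nabla v)\big]\notag\\
&\le\tfrac{1+o(1)}2\,\E\big[\|v\|^2+\|\nabla v\|_F^2\big].\label{eq:kl}
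\end{align}
The inequality follows from the power series of the logarithm and the bound $|\tr B^l|\le\|B\|_F^2\|B\|^{l-2}$ for $l\ge2$.
The complement of $\Omega$ contributes $o(1)$.

An identity between locally Lipschitz functions that holds on a measurable set can be differentiated almost everywhere on that set.
So almost everywhere on $\Omega$, the gradient $\nabla\beta_j$ vanishes for $j$ outside $K=J(g)\cup\{j:|r_j|>\kappa\}$, and for $j\in K$,
\[
\nabla\beta_j=[r_j]_\kappa\,\psi'(W_j)\nabla W_j+\chi_j\nabla r_j,\qquad\chi_j\in\{\psi_j,1\}.
\]
Here $\|\nabla W_j\|\le\sqrt m/\|g\|=1+o(1)$.
Differentiating~\eqref{eq:r} and using~\eqref{eq:good} gives $\|(\nabla r)_K\|_F\le C\epsilon(1+\|\nabla\beta\|_F)$.
Also $\|(r-b)_K\|\le3\epsilon\|\beta\|$ by~\eqref{eq:contract}, and $|\psi'|\le Cs$. Therefore
\begin{equation}\label{eq:grad}
\|\nabla v\|_F\le(1+\epsilon)\|\nabla\beta\|_F\le(1+o(1))\|\psi'b\|+o(1)\,(1+s\|\psi b\|).
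\end{equation}

It remains to take expectations of the two parts of $b$.
Since $\ip{\delta_j}{u_j}=-\|\delta_j\|^2/2$, on the event $j\in J(g)$ we have
\[
\E[\ip g{\delta_j}^2\mid W_j]\le W_j^2\|\delta_j\|^4+2\|\delta_j\|^2\le C\|\delta_j\|^2 .
\]
Hence $s^2\,\E\sum_{j\in J(g)}\ip g{\delta_j}^2\le C\Fi\sum_j\|\delta_j\|^2=o(1)$.
On $\Omega$, the other part of $b_j$ is $(1+o(1))\theta_j$.
Lemma~\ref{lem:psi} now gives
\begin{gather*}
\E\,\mathbf 1_\Omega\big(\|\psi b\|^2+\|\psi'b\|^2\big)\le\frac{1+o(1)}{(1-2\eta)^2}\,\Fi\|\theta\|^2+o(1),\\
s^2\,\E\,\mathbf 1_\Omega\|\psi b\|^2\le C\Fi\|\theta\|^2+o(1).
\end{gather*}
Together with~\eqref{eq:size}, \eqref{eq:kl} and~\eqref{eq:grad}, this proves (ii).
\end{proof}

\begin{lemma}\label{lem:couple}
Let $\mathsf U$ be the uniform law on $(S^{m-1})^n$.
There are random unit vectors $\tilde u=(\tilde u_1,\dots,\tilde u_n)$ such that the graph $\tilde A_{ij}=\mathbf 1\{\sqrt m\ip{\tilde u_i}{\tilde u_j}>t_0\}$ equals $A$ with probability $1-O(n^{-4})$, and
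\[
\KL(P_{\tilde u|\cB}\|\mathsf U)\le\frac1{2(1-2\eta)^2}\sum_{j<i}\mu_{ij}(X)^2+o(n).
\]
\end{lemma}
\begin{proof}
Condition on $\cB$. Multiply the $u_i$ by new independent $\chi_m$ variables to obtain i.i.d.\ standard Gaussian vectors $g_i$.
Take $i=1,\dots,n$ in order.
If $(u_j,\tilde u_j,\theta_{ij})_{j<i}$ satisfy the hypotheses of Lemma~\ref{lem:one}, let $v_i$ be the map it provides. Otherwise let $v_i=0$.
Set $\tilde g_i=g_i+v_i(g_i)$ and $\tilde u_i=\tilde g_i/\|\tilde g_i\|$.

By data processing, the chain rule and convexity,
\[
\KL(P_{\tilde u|\cB}\|\mathsf U)\le\sum_i\E\KL\big(P_{\tilde g_i|g_1,\dots,g_{i-1},\cB}\,\|\,P_{g_i}\big).
\]
The stated bound follows from Lemma~\ref{lem:one}(ii) and~\eqref{eq:theta}.

By the same two facts, the conditional means of the variables $\|v_i(g_i)\|^2\le4L^3$ sum to at most $Cn$.
Azuma's inequality gives $\sum_i\|v_i(g_i)\|^2\le Cn$ with probability at least $1-e^{-cn/L^6}$.
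With probability $1-O(n^{-4})$, this bound holds, every initial segment of $(u_i)$ is regular, and conclusion (i) holds at every step where Lemma~\ref{lem:one} was applied.
On this event $\|\tilde u_i-u_i\|\le4\|v_i(g_i)\|/\sqrt m$ for every $i$, and so $\Fi\sum_i\|\tilde u_i-u_i\|^2\le C/\alpha_n$.
Thus~\eqref{eq:invariant} holds at every step.
The lemma was therefore applied at every step, and $\tilde A=A$.
\end{proof}

\section{Proofs of Main Results}\label{apx:main}

For an array $Y$, put
\[
\cL(x;Y)=\exp\sum_{j<i}\Big(Y_{ij}\mu_{ij}(x)-\tfrac12\mu_{ij}(x)^2\Big),\qquad\cZ(Y)=\int\cL(x;Y)\,\pi^n(dx),
\]
so that $Q_Y(dx)=\cL(x;Y)\pi^n(dx)/\cZ(Y)$.
From now on let $Y=\mu(X)+G$ be the spiked Wigner model.
Then $Q_Y$ is the true posterior given $Y$, and $\cZ$ is the density of $Y$ with respect to the law of $G$.
By the finite-rank theorem of \citet{LM}, $n^{-1}\E\log\cZ(Y)\to\cF(\lambda)$.
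Finally, let
\[
\cE_n=\tfrac12\sum_{j<i}\E\mu_{ij}(X)^2=\lambda(n-1)q_0/4 .
\]

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bound on the information.}
By Cauchy--Schwarz, the term $e$ in~\eqref{eq:decomp} changes $\log\cL(x;\hat A)$ by $o(n)$, uniformly in $x$.
Hence $\E\log\cL(X;\hat A)=\cE_n+o(n)$.
Lemma~\ref{lem:free}, with $w_i=\lambda^{1/4}x_i$ and all factors not involving $\xi$ absorbed into $\nu$, gives $\E\log\cZ(\hat A)=n\cF(\lambda)+o(n)$.
Therefore
\begin{align}
0\le\E\KL(P_{X|A}\|Q_{\hat A})&=I(X;A)-\E\log\cL(X;\hat A)+\E\log\cZ(\hat A)\notag\\
&=I(X;A)-\cE_n+n\cF(\lambda)+o(n).\label{eq:identity}
\end{align}

\emph{Upper bound on the information.}
Take $\tilde u$ from Lemma~\ref{lem:couple}. By Fano's inequality and data processing,
\begin{equation}\label{eq:upper}
I(X;A)\le I(\cB;\tilde u)+O(1)\le\frac{\cE_n}{(1-2\eta)^2}-\KL(P_{\tilde u}\|\mathsf U)+o(n).
\end{equation}
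In particular, $\KL(P_{\tilde u}\|\mathsf U)\le Cn$.
To bound this divergence from below, fix $M>\lambda+1$, let $\tilde\xi_{ij}=(\tilde A_{ij}-p_0)/\sigma$, and put
\[
\ell_i(x)=\exp\Big\{\min\Big(M,\sum_{j:\,j<i}\tilde\xi_{ij}\mu_{ij}(x)\Big)-\frac12\sum_{j:\,j<i}\mu_{ij}(x)^2\Big\}.
\]
Let $\Delta_i=\Delta(\tilde u_1,\dots,\tilde u_{i-1})\le e^M$ be as in Lemma~\ref{lem:clt}, for $h(r)=e^{\min(M,r)}$ and $\theta=0$.
Under $\mathsf U$, the conditional mean of $\ell_i(x)$ given $\tilde u_1,\dots,\tilde u_{i-1}$ is at most $1+\Delta_i$, for every $x$.
So $\int\prod_i\{\ell_i(x)/(1+\Delta_i)\}\,\pi^n(dx)$ has mean at most one under $\mathsf U$.
The variational formula for relative entropy gives, with expectations under the actual law,
\begin{equation}\label{eq:dv}
\KL(P_{\tilde u}\|\mathsf U)\ge\E\log\int\prod_i\ell_i(x)\,\pi^n(dx)-\sum_i\E\Delta_i .
\end{equation}
By Lemma~\ref{lem:clt}, $\mathsf U[\Delta_i>\varepsilon]\le e^{-c\alpha_nn}$. The entropy inequality then gives
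\[
\Pr[\Delta_i>\varepsilon]\le\frac{\KL(P_{\tilde u}\|\mathsf U)+\log2}{c\alpha_nn}\to0,
\]
so the last sum in~\eqref{eq:dv} is $o(n)$.

When $\tilde A=A$, the array $\tilde\xi$ has the form~\eqref{eq:decomp}, because $(p-p_0)/\sigma=o(n^{-1/2})$.
The term $\mu(X)$ contributes at most $\lambda$ to each sum $\sum_j\tilde\xi_{ij}\mu_{ij}(x)$, and the term $e$ contributes $o(n)$ in total.
By Lemma~\ref{lem:clip}, the first term in~\eqref{eq:dv} is therefore at least $n\cF(\lambda)-C(M-\lambda)^{-1/3}n-o(n)$.
Insert this in~\eqref{eq:upper} and let $n\to\infty$, then $M\to\infty$ and $\eta\to0$.
We obtain
\[
I(X;A)\le\cE_n-n\cF(\lambda)+o(n).
\]
With~\eqref{eq:identity}, this proves (a) and (b) for $A$.

Both statements hold for $\Aind$ as well.
Equation~\eqref{eq:identity} is unchanged.
In the upper bound, replace $\tilde u$ by the graph $\Aind$, exposed row by row, replace $\mathsf U$ by the Erd\H{o}s--R\'enyi law of density $p$, and replace $p_0$ by $p$.
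Then $\E\KL(P_{\Aind|X}\|\mathsf U)$ is a sum of Bernoulli divergences, equal to $\cE_n+o(n)$ by Lemma~\ref{lem:reduce}, and $\Delta_i=o(1)$ by the Lindeberg theorem.

\emph{Estimation error.}
Let $q=4\cF'(\lambda)$ and $\ov(x,x')=n^{-2}\sum_{i\ne j}\ip{x_i}{x_j}\ip{x'_i}{x'_j}$.
For fixed $|\vartheta|<1$, let $Y^\vartheta=(1+\vartheta)\mu(X)+G$. Then
\[
\int e^{\vartheta\lambda n\ov(X,x)/2}\,Q_Y(dx)=\cZ(Y^\vartheta)/\cZ(Y).
\]
The array $Y^\vartheta$ follows the spiked Wigner model with parameter $(1+\vartheta)^2\lambda$.
Since $\cZ$ is a probability density, Gibbs' inequality gives $\E\log\cZ(Y^\vartheta)\le n\cF((1+\vartheta)^2\lambda)+o(n)$.
By differentiability,
\[
\cF((1+\vartheta)^2\lambda)-\cF(\lambda)=\vartheta\lambda q/2+o(|\vartheta|)\qquad\text{as }\vartheta\to0 .
\]
Moreover, $\log\cZ(Y^\vartheta)$ is $C\sqrt n$-Lipschitz in $G$ and changes by at most $C$ when one $X_i$ is changed.
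Its deviations of order $n$ thus have exponentially small probability.
Chernoff's bound under $Q_Y$, with small $\vartheta$ of each sign, now shows that for every $\varepsilon>0$ there is $c>0$ with
\[
\E\,Q_Y\{x:|\ov(X,x)-q|>\varepsilon\}\le Ce^{-cn}.
\]

Let $\chi(x,x')=\mathbf 1\{|\ov(x,x')-q|>\varepsilon\}$.
Given $Y$, the matrix $X$ has law $Q_Y$, so Jensen's inequality yields $\E\log\int e^{cn\chi}\,dQ_Y^{\otimes2}=O(1)$.
Apply Lemma~\ref{lem:free}, with $w_i=\lambda^{1/4}(x_i,x_i')$, to the numerator and the denominator of this integral. We obtain
\[
\E\log\int e^{cn\chi}\,dQ_{\hat A}^{\otimes2}=o(n).
\]
Let each of $P_1,P_2$ be either $P_{X|A}$ or $Q_{\hat A}$. The variational formula and (b) give
\[
cn\,\E\int\chi\,d(P_1\otimes P_2)\le\E\KL(P_1\|Q_{\hat A})+\E\KL(P_2\|Q_{\hat A})+o(n)=o(n).
\]
Hence the means $M_l=\int xx^\top dP_l$ satisfy $n^{-2}\E\tr(M_1M_2)\to q$ for every choice of $P_1$ and $P_2$.
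It follows that $\MMSE(A)\to q_0-q$, and that the normalized squared distance between the two posterior means tends to $q-2q+q=0$.
The same argument applies to $\Aind$.
\end{proof}

For two symmetric communities we use the following result of \citet[Theorems 1.1 and 1.4, Lemmas 3.2 and 3.3]{DAM}.
Let $\mathsf I(r)$ and $1-\mathsf Q(r)$ be the mutual information and minimum mean squared error in the scalar channel $\sqrt rX_1+\zeta$, so that $\mathsf Q(r)=\E\tanh^2(r+\sqrt r\zeta)$.
Both $\mathsf I$ and $\mathsf Q$ are continuous and strictly increasing.
Consider a blockmodel with edge probabilities $p_\pm$ when $X_iX_j=\pm1$, and let $\bar p=(p_++p_-)/2$.
If $n\bar p(1-\bar p)\to\infty$ and $n(p_+-p_-)^2/(4\bar p(1-\bar p))\to\lambda$, then its information per vertex converges to
\begin{equation}\label{eq:dam}
\min_{r\ge0}\Big\{\frac{(\lambda-r)^2}{4\lambda}+\mathsf I(r)\Big\}.
\end{equation}
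The minimum is attained at $r=\lambda q_*$, where $q_*=\mathsf Q(\lambda q_*)$ is as in Corollary~\ref{cor:two}, and the MMSE converges to $1-q_*^2$.
Moreover, $q_*=0$ exactly when $\lambda\le1$.

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Here $a^2\to\sqrt{\lambda\alpha}$ and $m\le Cn$.
The graph $\Aind$ is a blockmodel, and we first compute its parameters.
Let $\E_0$ denote expectation when $y_1,y_2$ are independent standard normal variables.
A change of measure gives
\[
p_\pm=e^{-a^2}\,\E_0\big[p_{12}\,(\cosh ay_1\cosh ay_2\pm\sinh ay_1\sinh ay_2)\big].
\]
With probability $1-O(n^{-10})$ we have $|y_i|\le C\sqrt L$ and $|\rho_i-\sqrt m|\le C\sqrt L$ for $i=1,2$.
Equations~\eqref{eq:tail} and~\eqref{eq:sphere} then give
\[
p_{12}=p_0+\phi(t)(y_1y_2+\mathrm{err})/\sqrt m,\qquad\E_0\,\mathrm{err}^2=o(1).
\]
The exceptional event is negligible here because $\phi(t)/\sqrt m\ge cn^{-3/2}$.
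Now $\E_0[y_1\sinh ay_1]=ae^{a^2/2}$ and $\E_0\sinh^2ay_1\le Ca^2$. Hence
\[
\bar p=(1+o(1))p,\qquad(p_+-p_-)/2=(1+o(1))\,a^2\phi(t)/\sqrt m,
\]
and~\eqref{eq:dam} applies to $\Aind$ with the same $\lambda$.

Taking $r=\lambda$ shows that the minimum in~\eqref{eq:dam} is at most $\log2$.
Since $\lambda>12>16\log2$, the minimizer satisfies $\lambda q_*\ge\lambda/2>\sqrt{\lambda\alpha}$.
Thus $\Aind$ has limiting information per vertex greater than $\mathsf I(\sqrt{\lambda\alpha})$, and limiting MMSE less than $1-\mathsf Q(\sqrt{\lambda\alpha})^2$.
On the other hand, $A$ depends on $X$ only through $y_1,\dots,y_n$.
So $I(X;A)\le n\mathsf I(a^2)$ and $\MMSE(A)\ge1-\mathsf Q(a^2)^2-o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
For two symmetric communities, $\lambda/4-\cF(\lambda)$ equals~\eqref{eq:dam}.
The minimizer is continuous in $\lambda$, so $\cF$ is differentiable with $4\cF'=q_*^2$.
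Theorem~\ref{thm:main}(c) gives the limit of $\MMSE(A)$.
For $\lambda\le1$ it gives $\E\|\E[XX^\top\mid A]\|_F^2=o(n^2)$, and (a) follows by Cauchy--Schwarz.

For (b) we follow \citet{MSe}.
For symmetric $B$ with zero diagonal, let $\SDP(B)$ be the maximum of $\tr(B\Gamma)$ over correlation matrices, and let $\OPT_k(B)\ge0$ be the maximum over those of rank at most $k$.
Their Theorem 4 implies
\[
0\le\SDP(B)-\OPT_k(B)\le Ck^{-1}\big(\OPT_k(B)+\OPT_k(-B)\big).
\]
Choose a finite set $\mathcal N\subset S^{k-1}$ whose convex hull contains the ball of radius $1-\varepsilon$.
By independent random rounding, the maximum of $\sum_{i,j}B_{ij}\ip{w_i}{w_j}$ over $w\in\mathcal N^n$ lies between $(1-\varepsilon)^2\OPT_k(B)$ and $\OPT_k(B)$.
This maximum is within $n\log|\mathcal N|/\beta$ of $\beta^{-1}\log\sum_{w}\exp(\beta\sum_{i,j}B_{ij}\ip{w_i}{w_j})$, to which Lemma~\ref{lem:free} applies.
Let $n\to\infty$, then $\beta\to\infty$, $\varepsilon\to0$ and $k\to\infty$.
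Since the Gaussian values are $O(n)$, we obtain
\begin{align*}
\E\SDP(\hat A/\sqrt n)&=\E\SDP(Y/\sqrt n)+o(n),\\
\E\SDP(\xi/\sqrt n)&=\E\SDP(G/\sqrt n)+o(n).
\end{align*}
The second quantity is at most $2n+o(n)$, by the bound on the largest eigenvalue of $G$.
For $\lambda>1$ the first is at least $(2+c)n$, by Theorem 5 of \citet{MSe}.
By~\eqref{eq:decomp},
\[
\SDP(\hat A/\sqrt n)\le\sqrt\lambda\,X^\top\hat\Gamma X/n+\SDP(\xi/\sqrt n)+o(n),
\]
so $\E X^\top\hat\Gamma X\ge cn^2$.
Finally, $\E[\hat x\hat x^\top\mid\hat\Gamma]$ is $2/\pi$ times the entrywise arcsine of $\hat\Gamma$, which dominates $(2/\pi)\hat\Gamma$ in the semidefinite order by the Schur product theorem.
Hence $\E\ip{\hat x}X^2\ge cn^2$.
\end{proof}

\end{document}
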